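# Sparsity and the $2^n$ Barrier for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear complementarity problem (LCP) of order $n$ can be solved by examining all $2^n$ possible supports. We show that the base 2 is optimal under the Strong Exponential Time Hypothesis (SETH), and that sparsity of either the rows or the columns is enough to beat it. If every row, or every column, has at most $d$ nonzero entries for a fixed $d$, then we solve the LCP deterministically in $2^{(1-\varepsilon_d)n}$ time up to polynomial factors, where $\varepsilon_d=2^{-O(d)}$. Under SETH, any such saving tends to zero as $d$ grows, even for triangular matrices that are sparse in both directions. We also prove that the base 2 is optimal under SETH for recognizing P-matrices, even among nonsymmetric positive semidefinite matrices. For this problem too, either kind of sparsity gives a smaller base.

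## 1 Introduction

An instance $\mathrm{LCP}(M,q)$ of the *linear complementarity problem* consists of $M\in\mathbb Q^{n\times n}$ and $q\in\mathbb Q^n$. The task is to find a vector $z$ with
$$z\ge0,\qquad w:=Mz+q\ge0,\qquad z^\top w=0,\tag{1}$$
or to report that there is none. The number $n$ is the *order* of the instance, and $L$ denotes its encoding length. The book [6] covers the theory and applications.

A vector solves (1) if and only if, for some $X\subseteq[n]$, it satisfies the linear system
$$z\ge0,\qquad w\ge0,\qquad z_{[n]\setminus X}=0,\qquad w_X=0.\tag{2}$$
Trying every $X$ takes $2^nL^{O(1)}$ time. Much faster algorithms exist for special classes, such as tridiagonal P-matrices [10] and sufficient matrices of small handicap [9, 15]. For arbitrary matrices, no algorithm with a smaller base is known.

Sumita, Kakimura and Makino [17] investigated how much sparsity helps. In their terminology, a matrix is *$r$-row-sparse* if no row has more than $r$ nonzero entries, *$c$-column-sparse* if no column has more than $c$, and *$(r,c)$-sparse* if both hold. They proved that the $(2,2)$-sparse LCP is NP-hard. They also pruned the enumeration of (2) to obtain a fixed-parameter algorithm when $r$, $c$ and the support size of the solution are all parameters. We ask whether the enumeration can be beaten when the support is unrestricted.

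Our first result is that a bound on just one of $r$ and $c$ suffices. For every fixed $d$, the $d$-row-sparse LCP and the $d$-column-sparse LCP can be solved in $2^{(1-\varepsilon_d)n}L^{O(1)}$ time, where $\varepsilon_d=2^{-O(d)}$. No matrix class or nondegeneracy is assumed. Most supports leave a constant fraction of the indices isolated, and we decide those indices together by a 0-1 integer program. The counting is in the spirit of algorithms for bounded-degree graphs [2]. The integer program is solved by the algorithm of Impagliazzo, Lovett, Paturi and Schneider [12].

Our second result is that, under SETH [13], the saving must tend to zero as $d$ grows. In particular, the base 2 is optimal for the general LCP. To our knowledge, earlier reductions do not determine this base. The direct encoding of satisfiability spends one index on each clause, so its order is far larger than the number of variables. Chung's reduction from subset sum [5] is economical, but subset sum can be solved in about $2^{n/2}$ steps [11].

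The obstacle is that one complementary pair switches only one real number on or off, while a Boolean variable occurs in many clauses. We send the signals of all these clauses through the same pair. The signals interfere, but we arrange that the total interference has only polynomially many possible values, and we try them all. Packing many conditions into one number is a familiar device in lower bounds based on SETH [1, 19]. Here it allows a pair to be reused.

Our third result concerns *P-matrices*, the matrices whose principal minors are all positive. These are exactly the matrices for which (1) has a unique solution for every $q$ [6]. Recognizing them is coNP-complete [7], and Tsatsomeros and Li [18] gave a test with $O(2^n)$ arithmetic operations. We show that its base is also optimal under SETH. The hard matrices in this result are dense.

Table 1 collects the results. The exact rate at which the saving decays with $d$ remains open.

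**Table 1.** Running times up to polynomial factors. The negative statements assume SETH.

| Matrix | Solving the LCP | Recognizing P-matrices |
|---|---|---|
| general | $2^n$; **base optimal** (Theorem 10) | $2^n$ [18]; **base optimal** (Theorem 12) |
| $d$-row-sparse or $d$-column-sparse | $2^{(1-\varepsilon_d)n}$ (Theorem 6); **the saving must tend to 0** (Theorem 10) | $2^{(1-\varepsilon_d)n}$ (Proposition 11) |

We write $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $R$ and columns $S$ is $M_{RS}$, and $z_S$ is a subvector of $z$. The all-ones vector is $\mathbf 1$, and $\mathbf e_u$ is a unit vector. For scalars, $a\perp b$ means $a\ge0$, $b\ge0$ and $ab=0$.

Section 2 gives the algorithm. Section 3 proves the lower bound for the LCP, and Section 4 treats P-matrices.

## 2 Exponential-time algorithm

Fix $d\ge1$, and let $M$ be $d$-row-sparse (the *row case*) or $d$-column-sparse (the *column case*). We may assume that $n$ is large in terms of $d$. Define
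$$G_i=\{j\ne i\mid M_{ji}\ne0\}\ \text{ in the row case},\qquad G_i=\{j\ne i\mid M_{ij}\ne0\}\ \text{ in the column case}.$$
In both cases, each index belongs to at most $d$ of the sets $G_i$. Hence at least $n/2$ indices $i$ have $|G_i|\le2d$. For such an $i$, the set $\{i\}\cup G_i$ meets at most $(2d+1)(d+1)\le6d^2$ sets of the same form.

We can therefore greedily choose $C\subseteq[n]$ with $|C|\ge n/(12d^2)$ such that the sets $\{i\}\cup G_i$ for $i\in C$ are pairwise disjoint and $|G_i|\le 2d$ for all $i\in C$. Put
$$\mu=\frac{4^{-d}}{24d^2},\qquad m=\lfloor\mu n\rfloor .$$

▶ **Definition 1.** An index $i\in C$ is *isolated* for $X\subseteq[n]$ if $G_i\cap X=\emptyset$.

Whether $i$ is isolated depends only on $X\setminus C$.

▶ **Lemma 2.** *At most $2^ne^{-\mu n/4}$ sets $X$ have fewer than $m$ isolated indices.*

**Proof.** For a uniformly random $X$, the indices of $C$ are isolated independently, each with probability at least $4^{-d}$. The expected number of isolated indices is at least $2\mu n$. The Chernoff bound gives the claim. ◀

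If (2) is feasible, then it defines a face of the pointed polyhedron $\{z\mid z\ge0,\ Mz+q\ge0\}$. Thus every solvable instance has a solution that is a vertex of this polyhedron. For such a *vertex solution* $z$, let
$$X=\{i\mid z_i>0\},\qquad Z=\{i\mid z_i=w_i=0\}.\tag{3}$$
The tight constraints determine $z$, so $M_{X\cup Z,X}$ has full column rank. The next lemma shows that, with few exceptions, each isolated variable is either zero or equal to a value that can be computed in advance.

▶ **Lemma 3.** *Let $z$ be a vertex solution, let $X,Z$ be as in (3), and let $I$ be a set of indices isolated for $X$. There is a set $Y\subseteq I\cap X$ with $|Y|\le d|Z|$ such that, for $S=(X\setminus I)\cup Y$ and $R=S\cup Z$, the following hold.*

*(a) The matrix $M_{RS}$ has full column rank.*

*(b) If $H$ is any left inverse of $M_{RS}$, then every $i\in X\setminus S$ satisfies $M_{ii}\ne0$ and*
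$$z_i=\frac{M_{iS}Hq_R-q_i}{M_{ii}}.\tag{4}$$

**Proof.** Write $A=M_{X\cup Z,X}$.

In the column case, each row $i\in I\cap X$ of $A$ vanishes off the diagonal. Let $Y=\{i\in I\cap X\mid M_{ii}=0\}$. The rows of $A$ in $Y$ are zero, and $A$ has rank $|X|$, so $|Y|\le|Z|$. The columns of $A$ in $S$ are independent and vanish outside $R$, which proves (a). For $i\in X\setminus S$ we have $M_{ii}\ne0$, $M_{iS}=0$ and $0=w_i=M_{ii}z_i+q_i$. This proves (b).

In the row case, let $Y$ consist of those $i\in I\cap X$ with $M_{ji}\ne0$ for some $j\in Z$. Row sparsity gives $|Y|\le d|Z|$. Each column $i\in X\setminus S$ of $A$ vanishes off the diagonal, so $M_{ii}\ne0$. A nonzero kernel vector of $M_{RS}$ would therefore extend to one of $A$, which proves (a). Since $M_{R,X\setminus S}=0$, the equations $w_R=0$ give $z_S=-Hq_R$. Substituting into $0=w_i=M_{ii}z_i+M_{iS}z_S+q_i$ proves (b). ◀

We turn the lemma into an integer program. Suppose that we are given the sets $I$, $X\setminus I$, $Y\subseteq I$ and $Z$. They determine $S$ and $R$. If $M_{RS}$ lacks full column rank, we discard them. Otherwise we compute a left inverse $H$.

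Let $I'=I\setminus Y$. For $i\in I'$, let $a_i$ be the right-hand side of (4), or $0$ if $M_{ii}=0$. For $\xi\in\{0,1\}^{I'}$, define
$$z_i(\xi)=a_i\xi_i\quad(i\in I'),\qquad z_S(\xi)=-H\bigl(q_R+M_{RI'}z_{I'}(\xi)\bigr),$$
and let the other entries of $z(\xi)$ be zero. Both $z(\xi)$ and $w(\xi)=Mz(\xi)+q$ are affine in $\xi$. Let $W$ be the sum of the absolute values of all coefficients and constant terms of $w(\xi)$. Consider the system
$$z(\xi)\ge0,\quad w(\xi)\ge0,\quad w_S(\xi)\le0,\quad w_i(\xi)\le W(1-\xi_i)\ \ (i\in I').\tag{5}$$
It has at most $3n$ inequalities. Every 0-1 solution $\xi$ of (5) gives a solution $z(\xi)$ of the LCP. We solve (5) with the following result; see also [4].

▶ **Theorem 4** ([12]). *There is a constant $a\ge1$ such that the following holds for every fixed $c\ge2$. Given at most $cm$ rational linear inequalities in at most $m$ variables, one can deterministically find a 0-1 solution, or decide that none exists, in $2^{(1-c^{-a})m}$ time up to a factor polynomial in the input length.*

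Let $\eta=(6/\mu)^{-a}$ and $\gamma=(\eta\mu/8)^2/d$. Both are $2^{-O(d)}$. The algorithm below stops as soon as it finds a solution.

**Algorithm for the row-sparse or column-sparse LCP**

**Step 0:** Construct $C$.

**Step 1:** Solve (2) for every $X$ with $\bigl||X|-n/2\bigr|\ge\gamma n/2$.

**Step 2:** Solve (2) for every $X$ with fewer than $m$ isolated indices.

**Step 3:** For each choice of $X\setminus C$ with at least $m$ isolated indices, let $I$ consist of the $m$ smallest ones. For each choice of $X\cap(C\setminus I)$, and all $Y\subseteq I$ and $Z\subseteq[n]$ of size at most $d\gamma n$, form and solve (5).

**Step 4:** Report that there is no solution.

▶ **Claim 5.** *The algorithm finds a solution whenever one exists.*

**Proof.** Take a vertex solution $z$, with $X$ and $Z$ as in (3). It satisfies (2) both for $X$ and for $X\cup Z$. If $|Z|\ge\gamma n$, then one of these two sets is tried in Step 1. If $X$ has fewer than $m$ isolated indices, then it is tried in Step 2.

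Otherwise, Step 3 tries the correct sets $X\setminus I$ and $Z$, together with the set $Y$ of Lemma 3. Let $\xi$ be the indicator vector of $X\cap I'$. Lemma 3(b) gives $z_{I'}(\xi)=z_{I'}$, and then $w_R=0$ gives $z_S(\xi)=z_S$. Thus $z(\xi)=z$, and $\xi$ satisfies (5). ◀

It remains to bound the running time. By Hoeffding's inequality, Step 1 tries at most $2^{n+1}e^{-\gamma^2n/2}$ sets. To list the sets of Step 2, we run through the $2^{n-|C|}\le2^{n-m}$ choices of $X\setminus C$ and extend those with fewer than $m$ isolated indices. Lemma 2 bounds the number of extensions.

Step 3 has at most $2^{n-m}$ choices of $(I,X\setminus I)$. For $\theta\le1/2$, the entropy bound shows that $[n]$ has at most $2^{2\sqrt\theta\,n}$ subsets of size at most $\theta n$. Hence there are at most $2^{\eta\mu n/2}$ choices of $(Y,Z)$. Since $3n\le(6/\mu)m$, Theorem 4 bounds the cost of Step 3 by
$$2^{n-m}\cdot2^{\eta\mu n/2}\cdot2^{(1-\eta)m}L^{O(1)}=2^{(1-\eta\mu/2)n}L^{O(1)}.$$
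We obtain the following theorem.

▶ **Theorem 6.** *For every fixed $d$, an LCP of order $n$ that is $d$-row-sparse or $d$-column-sparse can be solved deterministically in $2^{(1-\varepsilon_d)n}L^{O(1)}$ time, where $\varepsilon_d=2^{-O(d)}$ is positive.*

## 3 Hardness results

SETH [13] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time. We use the sparsification lemma in the following form.

▶ **Lemma 7** ([3, 14]). *For every $k$ and $\varepsilon>0$ there is a $\Delta$ with the following property. In $2^{\varepsilon N}N^{O(1)}$ time, a $k$-CNF formula on $N$ variables can be written as a disjunction of at most $2^{\varepsilon N}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.*

Both of our reductions pass through one intermediate problem, in which each variable is read at only one node.

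▶ **Definition 8.** A *network* on the Boolean variables $x_1,\dots,x_N$ consists of a partition of the variables into blocks $1,\dots,m$, a sink $m+1$, and arcs $e=(\alpha,\beta)$ with $\alpha<\beta$. Parallel arcs are allowed. Each arc has a weight $\omega_e>0$ and a label $\lambda_e(x)\in\{x_i,1-x_i\}$, where $x_i$ belongs to block $\alpha$. The *value* $F(x)$ is defined by
$$y_\beta=1+\sum_{e=(\alpha,\beta)}\omega_e\lambda_e(x)y_\alpha\quad(\beta\in[m]),\qquad F(x)=\sum_{e=(\alpha,m+1)}\omega_e\lambda_e(x)y_\alpha.\tag{6}$$

Equivalently, $F(x)$ is the sum of $\prod_{e\in P}\omega_e\lambda_e(x)$ over all paths $P$ that start at a block and end at the sink.

▶ **Lemma 9.** *Fix positive integers $k,\Delta,D$. There is a constant $\rho$ such that the following holds for large $N$, with $B=N^6$. Given a $k$-CNF formula $\varphi$ on $N$ variables, each occurring in at most $\Delta$ clauses, one can construct in polynomial time a network and a set $\Theta\subseteq[0,1)$ such that:*

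*(a) We have $m\le N/D+k\Delta$. Each block has at most $D$ variables, at most $\Delta D$ entering arcs and at most $\Delta D$ leaving arcs.*

*(b) The weights and the elements of $\Theta$ are integer multiples of $B^{-\rho}$, and every weight is at most $1/B$.*

*(c) An assignment $x$ satisfies $\varphi$ if and only if $F(x)\in\Theta$.*

**Proof.** We may assume that no clause is empty or contains a variable twice. Put $h=k\Delta$. Greedily divide the variables into $h$ classes so that variables sharing a clause lie in different classes. Cut each class into blocks of size $D$ and at most one smaller block. Number the blocks class by class.

Consider a clause whose $t$ literals lie in blocks $\alpha_1<\dots<\alpha_t$, and put $\alpha_{t+1}=m+1$. For each $j\in[t]$, create an arc $(\alpha_j,\alpha_{j+1})$ whose label is 1 exactly when the $j$-th literal is false. We call these arcs a *clause path*. The product of its labels is 1 exactly when the clause is violated. Property (a) holds. Every arc leads to a later class or to the sink, so every path has at most $h$ arcs.

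The sum defining $F$ also includes paths that change from one clause to another. To tell these apart from clause paths, color the clauses so that:

- clauses meeting a common block have different colors;
- all clauses of color $c$ have the same length $t_c$.

A greedy coloring, refined by length, uses $p\le k^2\Delta D$ colors. Each arc $e$ inherits the color $c(e)$ of its clause. For indeterminates $s_1,\dots,s_p$, let
$$\Phi_x(s)=\sum_P\ \prod_{e\in P}\lambda_e(x)\,s_{c(e)},$$
where $P$ ranges over the paths from a block to the sink.

Consecutive arcs of the same color belong to the same clause. A path to the sink that consists of $t_c$ arcs of color $c$ is therefore an entire clause path. Hence the coefficient of $s_c^{t_c}$ in $\Phi_x$ is the number of violated clauses of color $c$.

The coefficients of $\Phi_x$ are nonnegative integers with sum at most $m(\Delta D)^h<B$. Its degree is at most $h$, and it has no constant term. Set
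$$\omega_e=B^{-(h+1)^{c(e)-1}},\qquad\rho=(h+1)^p.$$
This substitution sends distinct monomials of $\Phi_x$ to distinct powers $B^{-j}$ with $1\le j<\rho$. Thus the coefficients of $\Phi_x$ are the base-$B$ digits of $F(x)$.

Let $\Theta$ consist of the multiples of $B^{-\rho}$ in $[0,1)$ whose digit in position $t_c(h+1)^{c-1}$ is zero for every color $c$. Then (b) and (c) hold. Since $\rho$ is a constant, $\Theta$ can be listed in polynomial time. ◀

▶ **Theorem 10.** *Assume SETH. For every $\varepsilon>0$ there is a $d$ such that solvability of the $(d,d)$-sparse LCP of order $n$ cannot be decided in $2^{(1-\varepsilon)n}L^{O(1)}$ time. This holds even if $M$ is lower triangular and the entries of $M$ and $q$ are integers bounded by a polynomial in $n$ that depends on $\varepsilon$.*

**Proof.** Take a network from Lemma 9 and a number $\tau\in\Theta$. We construct an LCP that is solvable if and only if $F(x)=\tau$ for some $x$.

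It has variables $y_\alpha$ and $u_\alpha$ for each block, a variable $v_i$ for each $i\in[N]$, and two more variables $u^+$ and $u^-$. Put $u_0=0$. For an arc $e$ leaving $\alpha$, let $\zeta_e$ stand for $v_i$ if $\lambda_e=x_i$, and for $y_\alpha-v_i$ if $\lambda_e=1-x_i$. The conditions are
$$\begin{aligned}
y_\beta&\ \perp\ y_\beta-1-\sum_{e=(\alpha,\beta)}\omega_e\zeta_e&&(\beta\in[m]),\\
v_i&\ \perp\ y_\alpha-v_i&&(x_i\text{ in block }\alpha),\\
u_\alpha&\ \perp\ u_\alpha-u_{\alpha-1}-\sum_{e=(\alpha,m+1)}\omega_e\zeta_e&&(\alpha\in[m]),\\
u^+&\ \perp\ u_m-\tau,\qquad u^-\ \perp\ \tau-u_m.
\end{aligned}\tag{7}$$

Consider a solution. The second line gives $v_i\in\{0,y_\alpha\}$ and $\zeta_e\ge0$. For $b\ge0$, the condition $a\perp a-b$ is equivalent to $a=b$. Hence the right-hand expressions in the first and third lines vanish. In particular $y_\alpha\ge1$, so we can define $x_i=v_i/y_\alpha\in\{0,1\}$. Then $\zeta_e=\lambda_e(x)y_\alpha$, the numbers $y_\alpha$ satisfy (6), and $u_m=F(x)$. The last line gives $F(x)=\tau$.

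Conversely, suppose that $F(x)=\tau$. Take $y$ from (6), put $v_i=x_iy_\alpha$, let the $u_\alpha$ be the partial sums of $F(x)$, and put $u^+=u^-=0$. This solves (7).

The instance has order $N+2m+2$. By Lemma 9(a), it is $(d,d)$-sparse for $d=2\Delta D+2$. List the variables block by block, with $y_\alpha$ first and $u_\alpha$ last in each block, and put $u^+,u^-$ at the end. The matrix is then lower triangular. Multiplying $M$ and $q$ by $B^\rho$ makes their entries polynomially bounded integers.

Now let $0<\varepsilon<1$. By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\varepsilon/3)N})$-time algorithm. Let $\Delta$ be given by Lemma 7 for $k$ and $\varepsilon/3$, and let $D=\lceil12/\varepsilon\rceil$. This fixes $d$. Lemmas 7 and 9 reduce a $k$-SAT instance to $2^{\varepsilon N/3}N^{O(1)}$ instances (7), one for each sparse formula and each $\tau\in\Theta$. Their order is at most
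$$N+4m+2\le(1+\varepsilon/3)N+O(1).\tag{8}$$
An algorithm as in the statement would decide all of them in time
$$2^{\varepsilon N/3+(1-\varepsilon)(1+\varepsilon/3)N}N^{O(1)}=2^{(1-\varepsilon/3-\varepsilon^2/3)N}N^{O(1)}.$$
This contradicts the choice of $k$. ◀

## 4 Recognition of P-matrices

We first record that sparsity also speeds up the P-matrix test.

▶ **Proposition 11.** *For every fixed $d$, one can decide whether a $d$-row-sparse or $d$-column-sparse matrix of order $n$ is a P-matrix in $2^{(1-\varepsilon_d)n}L^{O(1)}$ time, where $\varepsilon_d=2^{-O(d)}$ is positive.*

**Proof.** Take $C$, $G_i$ and $\mu$ from Section 2. Let $X$ be a minimal set with $\det M_{XX}\le0$, and suppose that $|X|\ge2$. If some $i\in C\cap X$ were isolated, then
$$\det M_{XX}=M_{ii}\det M_{X\setminus\{i\},X\setminus\{i\}}>0$$
by minimality. So it suffices to test the singletons and the sets $X$ with $X\cap(\{i\}\cup G_i)\ne\{i\}$ for all $i\in C$. These conditions concern disjoint sets, so such $X$ are easy to list. Their number is at most $2^n(1-2^{-2d-1})^{|C|}\le2^ne^{-\mu n}$. ◀

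The main result of this section excludes such a saving for general matrices.

▶ **Theorem 12.** *Assume SETH. For no $\varepsilon>0$ can P-matrices of order $n$ be recognized in $2^{(1-\varepsilon)n}L^{O(1)}$ time. This holds even for matrices $M$ such that $M+M^\top$ is positive semidefinite of rank one.*

In (7), the equation $F(x)=\tau$ was tested by two inequalities. A principal minor offers only one inequality. We therefore construct a matrix whose relevant minors are positive multiples of $(F(x)-\tau)^2$.

We start from the skew-symmetric matrix $J$ of order $\nu$ with $J_{uv}=\operatorname{sgn}(v-u)$, which is classical in the theory of Pfaffians [8]. For a set $T\subseteq[\nu]$ of even size, let $\chi\in\{0,\pm1\}^\nu$ be zero outside $T$ and equal to $+1,-1,+1,\dots$ along $T$. The prefix sums $\pi_u=\sum_{v\le u}\chi_v$ form a 0-1 sequence ending in 0. Every such sequence arises from exactly one $T$.

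▶ **Lemma 13.** *If $|T|$ is even, then $J_{TT}$ is nonsingular, and the $(u,v)$ entry of its inverse is $\chi_u\chi_v\operatorname{sgn}(v-u)$. The form $\langle a,b\rangle=a_T^\top J_{TT}^{-1}b_T$ satisfies $\langle\mathbf 1,b\rangle=\chi^\top b$.*

**Proof.** For $u,v\in T$, consider $\sum_j\operatorname{sgn}(j-u)\chi_j\operatorname{sgn}(v-j)$. Since $\sum_j\chi_j=0$, this sum equals $\chi_u$ if $u=v$. Otherwise it equals $\chi_u+\chi_v+2\sum_j\chi_j$, where $j$ now runs strictly between $u$ and $v$. This is zero because the signs alternate. The formula for the inverse follows.

For $v\in T$ we have $\sum_u\chi_u\operatorname{sgn}(v-u)=\pi_{v-1}+\pi_v=1$, where $\pi_0=0$. This gives the second assertion. ◀

▶ **Lemma 14.** *Take a network from Lemma 9, with $N$ large, and let $\nu=N+4m$. In polynomial time one can construct a rational skew-symmetric matrix $K$ of order $\nu$ and a rational vector $g$ with the following properties.*

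*(a) We have $\|K-J\|_\infty=O(N^{-4})$ and $\|g\|_\infty=O(1)$. The matrix $K_{TT}$ is nonsingular whenever $|T|$ is even.*

*(b) Put $\Psi(T)=\mathbf 1^\top K_{TT}^{-1}g_T$. For every $\tau\ge0$, some set $T$ of even size has $\Psi(T)=3m+\tau$ if and only if some $x$ has $F(x)=\tau$.*

**Proof.** Divide $[\nu]$ into intervals, one for each block. The interval of block $\alpha$ consists of the following positions, in order:
$$\ell_\alpha,\quad \ell'_\alpha,\quad\text{one position for each variable of the block},\quad r'_\alpha,\quad r_\alpha .$$
Call a set $T$ of even size *valid* if $\chi_{\ell_\alpha}=1$ and $\chi_{\ell'_\alpha}=\chi_{r_\alpha}=-1$ for every $\alpha$. Equivalently, $\pi$ takes the values $1,0,1,0$ at $\ell_\alpha,\ell'_\alpha,r'_\alpha,r_\alpha$ for every $\alpha$. Valid sets thus correspond bijectively to assignments $x$, where $x_i$ is the value of $\pi$ at the position of that variable.

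For each arc $e$ leaving $\alpha$, define a vector $b_e$ as follows.

- If $\lambda_e=x_i$, it is the indicator vector of the positions from $\ell'_\alpha+1$ to that of $x_i$.
- If $\lambda_e=1-x_i$, it is minus the indicator vector of the positions from $\ell'_\alpha$ to that of $x_i$.

In both cases, $b_e$ is supported strictly between $\ell_\alpha$ and $r_\alpha$, and $\chi^\top b_e=\lambda_e(x)$ for valid $T$. Put
$$a_\alpha=\tfrac12(\mathbf e_{\ell_\alpha}+\mathbf e_{r_\alpha}),\qquad c_\beta=\sum_{e=(\alpha,\beta)}\omega_eb_e,\qquad g_0=\sum_{\alpha=1}^m(\mathbf e_{\ell_\alpha}-\mathbf e_{\ell'_\alpha}-\mathbf e_{r_\alpha}),$$
and define
$$K=J+\sum_{\beta=1}^m\bigl(a_\beta c_\beta^\top-c_\beta a_\beta^\top\bigr),\qquad g=g_0-2\sum_{\beta=1}^mc_\beta+c_{m+1}.$$

There are $O(N)$ arcs, each of weight at most $N^{-6}$. Hence all entries of $K-J$ and $g-g_0$ are $O(N^{-5})$. Lemma 13 gives $\|J_{TT}^{-1}\|_\infty\le\nu$. By the Neumann series, $K_{TT}$ is nonsingular and $\|K_{TT}^{-1}-J_{TT}^{-1}\|_\infty=O(N^{-2})$. This proves (a), and it also gives
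$$\Psi(T)=\chi^\top g_0+O(1/N).$$
If $T$ is not valid, then $\chi^\top g_0\le3m-1$, and so $\Psi(T)<3m$.

It remains to prove that $\Psi(T)=3m+F(x)$ for valid $T$. For such a set, Lemma 13 gives
$$\langle a_\alpha,b\rangle=\tfrac12(b_{\ell_\alpha}-b_{r_\alpha})+\sum_{\ell_\alpha<v<r_\alpha}\chi_vb_v$$
for every vector $b$. Together with $\langle\mathbf 1,b\rangle=\chi^\top b$, this yields
$$\langle\mathbf 1,a_\beta\rangle=\langle a_\alpha,a_\beta\rangle=0,\qquad\langle\mathbf 1,g_0\rangle=3m,\qquad\langle a_\alpha,g_0\rangle=2,\qquad\langle\mathbf 1,b_e\rangle=\lambda_e(x).$$
Moreover, $\langle a_\alpha,b_e\rangle$ equals $\lambda_e(x)$ if $e$ leaves $\alpha$, and is zero otherwise.

Take $y$ from (6), and put $p=\mathbf 1+\sum_\alpha(y_\alpha-1)a_\alpha$. Then $\langle p,b_e\rangle=\lambda_e(x)y_\alpha$ for each arc $e$ leaving $\alpha$. By (6), for every $\beta\in[m]$,
$$\langle p,a_\beta\rangle=0,\qquad\langle p,c_\beta\rangle=y_\beta-1,\qquad\langle p,c_{m+1}\rangle=F(x).$$
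Consequently,
$$p_T^\top J_{TT}^{-1}K_{TT}=p_T^\top-\sum_\beta(y_\beta-1)(a_\beta)_T^\top=\mathbf 1^\top .$$
Thus $\mathbf 1^\top K_{TT}^{-1}=p_T^\top J_{TT}^{-1}$, and
$$\Psi(T)=\langle p,g\rangle=3m+2\sum_\alpha(y_\alpha-1)-2\sum_\beta(y_\beta-1)+F(x)=3m+F(x).\quad◀$$

**Proof of Theorem 12.** Take $K$ and $g$ from Lemma 14, and let $\tau\in\Theta$. Put $\kappa=N^{-3}(3m+\tau)$ and $g'=\mathbf 1+N^{-3}g$. On the index set $\{0,1,\dots,\nu+1\}$, define the skew-symmetric matrix
$$Q=\begin{bmatrix}0&\mathbf 1^\top&\kappa\\-\mathbf 1&K&g'\\-\kappa&-g'^\top&0\end{bmatrix}.$$
Its principal minors of odd order vanish, and those of even order are nonnegative.

Consider a principal submatrix of even order whose index set does not contain both $0$ and $\nu+1$. It differs from the matrix $(\operatorname{sgn}(v-u))$ on the same indices by $O(N^{-2})$ in the infinity norm. The inverse of the latter matrix has norm $O(N)$ by Lemma 13. Hence the submatrix is nonsingular.

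Every other index set of even size is $\{0\}\cup T\cup\{\nu+1\}$ with $T\subseteq[\nu]$ and $|T|$ even. Since $K_{TT}^{-1}$ is skew-symmetric, the Schur complement formula shows that its minor is
$$\det K_{TT}\cdot\bigl(\kappa-\mathbf 1^\top K_{TT}^{-1}g'_T\bigr)^2=N^{-6}\det K_{TT}\cdot\bigl(3m+\tau-\Psi(T)\bigr)^2.$$
By Lemma 14, the matrix $Q$ has a vanishing principal minor of even order if and only if $F(x)=\tau$ for some $x$.

Let $V=[\nu+1]$, $f^\top=Q_{0V}$ and $M=Q_{VV}+ff^\top$. Then $M+M^\top=2ff^\top$. For every $S\subseteq V$,
$$\det M_{SS}=\det\begin{bmatrix}1&f_S^\top\\-f_S&Q_{SS}\end{bmatrix}=\det Q_{SS}+\det Q_{S\cup\{0\},S\cup\{0\}}.$$
One of the last two determinants has odd order and vanishes. So the principal minors of $M$ are exactly the principal minors of $Q$ of even order. It follows that $M$ fails to be a P-matrix if and only if $F(x)=\tau$ for some $x$.

The matrix $M$ is constructed in polynomial time. Its order is $N+4m+1$, which is within the bound (8). The last paragraph of the proof of Theorem 10 now applies without change. ◀

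The lower bounds carry over to two related problems. The second reduction below is a known transformation; see [18].

▶ **Corollary 15.** *Assume SETH. For no $\varepsilon>0$ can either of the following be decided in $2^{(1-\varepsilon)n}L^{O(1)}$ time for rational data of order $n$:*

*(a) whether an absolute value equation $Ax+A'|x|=b$ has a solution;*

*(b) whether every matrix in an interval matrix is nonsingular, even if only the diagonal entries vary.*

**Proof.** For (a), the substitution $z=(|x|+x)/2$, $w=(|x|-x)/2$ turns (1) into $(M+I)x+(M-I)|x|=-2q$. Apply Theorem 10.

For (b), multiply $M$ by one of $1,\dots,n+1$ so that $M-I$ is nonsingular. Let $\Lambda$ be diagonal with entries in $[-1,1]$. The function $\det(M+I+(M-I)\Lambda)$ is affine in each diagonal entry of $\Lambda$. Its values at the vertices of this cube are $2^n$ times the principal minors of $M$, including the empty minor 1. Hence it has no zero on the cube if and only if $M$ is a P-matrix. Having no zero means that every matrix $(M-I)^{-1}(M+I)+\Lambda$ is nonsingular. Apply Theorem 12. ◀
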